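\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[left=2.7cm,right=2.7cm,top=3.1cm,bottom=3.1cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\D}{\mathcal D}
\newcommand{\ii}{\mathrm i}
\newcommand{\J}{\mathsf J}
\newcommand{\G}{\mathsf G}
\allowdisplaybreaks

\begin{document}

\title{Nesterov's Method Can Need $\kappa^{3/4-o(1)}$ Iterations\\ on the Linear-Quadratic Regulator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The cost of the state-feedback linear-quadratic regulator (SLQR) is a nonconvex function of the gain. On a sublevel set it is $L$-smooth and satisfies the Polyak--\L ojasiewicz condition with a constant $\mu$. Gradient descent therefore halves the optimality gap in $\mathcal O(\kappa)$ iterations, where $\kappa=L/\mu$, and one expects momentum to reduce this to $\mathcal O(\sqrt\kappa)$. We show that Nesterov's method does not achieve this.

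For every large $\kappa$ we construct one single-input, continuous-time SLQR problem on which Nesterov's method with step size $1/L$ needs $\kappa^{3/4}/\mathrm{polylog}\,\kappa$ iterations to halve the gap, for \emph{every} sequence of momentum parameters in $[0,1]$. This includes every rule that restarts by resetting the momentum, even one that knows the plant. Conversely, a simple restarting rule reaches relative accuracy $\epsilon$ from any stabilizing gain in $\mathcal O(\chi^3\kappa^{3/4}\log(1/\epsilon))$ iterations, where $\chi$ is a coordinate-free measure of how far the cost is from a quadratic. The hard problems have polylogarithmic $\chi$, so in that regime the worst-case exponent of the method is exactly $3/4$.

\textbf{Keywords:} linear-quadratic regulator, accelerated optimization, restarting rule, lower bound
\end{abstract}

\section{Introduction}

The SLQR problem is the standard test case for policy gradient methods in control. Its cost satisfies the Polyak--\L ojasiewicz (PL) condition and becomes convex after a nonlinear change of variables, and gradient descent converges on it as on a strongly convex function \cite{Fazel,FP,Moh}. On strongly convex functions, Nesterov's method \cite{Nes} replaces the condition number $\kappa$ by $\sqrt\kappa$. It is natural to ask whether it does the same for SLQR.

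Feng and Ni \cite{FN} raised the question of acceleration for LQR. Building on \cite{MJ}, they gave an error bound $\mathcal O(\exp(-ck/\sqrt\kappa))$ for a restarted Heavy-ball scheme, with $\kappa$ evaluated at the optimal gain. The constant in this bound depends on the problem. The bound thus describes the tail of the iteration, and leaves open how many iterations it takes to halve the initial gap.

This paper determines that number for Nesterov's method, up to logarithmic factors, on problems of polylogarithmic distortion (Definition \ref{def:class}). It is $\kappa^{3/4}$. The obstruction is a long curved valley in the SLQR landscape. From every point of the valley there is a direct way down to the optimal gain, but it is badly scaled, and momentum needs about $\sqrt\kappa$ iterations to build up along it. Meanwhile a slight slope carries the iterate along the valley, and after about $\kappa^{1/4}$ iterations the way down points in a different direction.

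\subsection{Related Works}

\noindent\textbf{Acceleration without convexity:}
On general smooth PL functions, no first-order method improves on the order of gradient descent \cite{YFL}. That result does not decide the question for SLQR, whose costs have much more structure. With Lipschitz second or third derivatives, an $\epsilon$-stationary point can be found with about $\epsilon^{-7/4}$ or $\epsilon^{-5/3}$ gradients \cite{CDHS,CDHS2,LL}, and these exponents are sharp \cite{Zhou}. Combined with the PL condition, they give the exponents $7/8$ and $5/6$ in $\kappa$ when the other constants are fixed.

\noindent\textbf{Limits of momentum methods:}
The Heavy-ball method fails to attain Nesterov's rate already on convex functions, both with constant parameters \cite{GTD} and with predetermined schedules \cite{MZ}. There the hard function is chosen after the parameters. Nesterov's method is optimal on convex functions, and in practice it is used with adaptive restarts \cite{OC}. We know of no earlier lower bound beyond $\sqrt\kappa$ for halving the gap of an LQR problem with this method.

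\medskip
The contributions are as follows.
\begin{enumerate}
\item For step size $1/L$, we construct a single SLQR problem, with one input and at most $\sqrt\kappa$ states, on which every momentum sequence in $[0,1]$ needs $\kappa^{3/4}/\mathrm{polylog}\,\kappa$ iterations to halve the gap (Theorem \ref{thm:lower}). The constants $L$ and $\mu$ are valid on the whole sublevel set of twice the initial gap. No smaller constant step size attains the exponent $1/2$ either (Corollary \ref{cor}).
\item We give a restarting rule with complexity $\mathcal O(\chi^3\kappa^{3/4}\log(1/\epsilon))$ on every SLQR problem of distortion $\chi$ (Theorem \ref{thm:upper}). No bound on the number of restarts is assumed.
\end{enumerate}

Several tools come from elsewhere. Restarting when the iterate has moved far enough is taken from \cite{LL}, and trapezoidal energy estimates appear in \cite{MT}. The lower bound treats the iterate as a travelling pulse and uses the modulation coordinates and moving exponential weights of solitary-wave theory \cite{PW}, together with the conjugation argument of \cite{CT}. Slowing a particle by oscillators that it leaves ringing is a classical model of friction.

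\textit{Notation.} $\|\cdot\|_F$ is the Frobenius norm and $\|\cdot\|$ an operator norm. Complex vectors are regarded as real vectors, with Euclidean norm $|\cdot|$. The letters $c,C$ denote positive absolute constants that may change from line to line.

\section{Problem Formulation}

Consider $\dot x=Ax+Bu$ with $x\in\mathbb R^n$, $\mathbb Ex(0)x(0)^{\rm T}=\Sigma$ and feedback $u=-Kx$. Let $Q,R,\Sigma\succ0$, and assume that the set $\mathcal S$ of stabilizing gains is nonempty. The SLQR cost is
\begin{gather*}
f(K)=\mathbb E\int_0^\infty(x^{\rm T}Qx+u^{\rm T}Ru)\,{\rm d}t={\rm Tr}\big((Q+K^{\rm T}RK)Y_K\big),\\
(A-BK)Y_K+Y_K(A-BK)^{\rm T}+\Sigma=0 .
\end{gather*}
It is a rational function on $\mathcal S$ with a unique minimizer $K^*$, at which the Hessian is positive definite. Put $f^*=f(K^*)$ and $\mathcal S_\alpha=\{K\in\mathcal S:f(K)-f^*\le\alpha\}$.

\begin{lemma}[\cite{FP}]\label{lem:FP}
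Each $\mathcal S_\alpha$ is compact and connected, and on it $\frac12\|\nabla f\|_F^2\ge\mu(f-f^*)$ for some $\mu>0$.
\end{lemma}

Let $K_0\in\mathcal S$, $K_0\ne K^*$, be the initial gain. By scaling the cost and the input, we may assume that the initial gap is $1$ and that $L=1$. Put $\|V\|_*^2=\nabla^2f(K^*)[V,V]$, and use the same symbol for the induced norms of linear and multilinear forms.

\begin{definition}\label{def:class}
For $\kappa,\chi\ge1$, the class $\mathcal P(\kappa,\chi)$ consists of the SLQR problems, with initial gains, such that $f(K_0)-f^*=1$ and, everywhere on $\mathcal S_2$,
\begin{gather}
\|\nabla^2f\|\le1,\qquad \tfrac12\|\nabla f\|_F^2\ge(f-f^*)/\kappa,\label{eq:kappa}\\
f-f^*\le\chi\|\nabla f\|_*^2,\qquad\|\nabla^2f\|_*\le\chi,\qquad\|\nabla^3f\|_*\le\chi.\label{eq:chi}
\end{gather}
The least $\chi$ in \eqref{eq:chi} is the distortion of the problem.
\end{definition}

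By Lemma \ref{lem:FP}, every problem belongs to some such class after scaling. The distortion is invariant under linear changes of the state and input coordinates, and it equals $1$ for a quadratic. Condition \eqref{eq:kappa} near $K^*$ gives
\begin{equation}\label{eq:norms}
\kappa^{-1}\|V\|_F^2\le\|V\|_*^2\le\|V\|_F^2 .
\end{equation}

Given momentum parameters $\beta_k\in[0,1]$, we write for any sequence $(x_k)$
\[
\Delta x_k=x_k-x_{k-1},\qquad\tilde x_k=x_k+\beta_k\Delta x_k,\qquad\D x_k=x_{k+1}-\tilde x_k=\Delta x_{k+1}-\beta_k\Delta x_k .
\]
All sequences start at rest, that is, $x_{-1}=x_0$. Nesterov's method with step size $h$ is
\begin{equation}\label{eq:NAG}
K_{k+1}=\tilde K_k-h\nabla f(\tilde K_k).
\end{equation}
A restart is a step with $\beta_k=0$.

\section{Acceleration of the SLQR Problem}

\begin{algorithm}[H]
\caption{Nesterov's method with a step-length restarting rule}\label{alg}
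\begin{algorithmic}[1]
\State \textbf{Given}: initial gain $K_0$, parameters $\kappa,\chi$, accuracy $\epsilon$. Set $T_0=\lceil\kappa^{1/4}\rceil$, $h=1$ and $\alpha=1$.
\While{$\alpha>\epsilon$}
\State Set $\vartheta=\sqrt\alpha/(18\chi^{3/2}T_0)$.
\State Run one epoch of \eqref{eq:NAG}, with $\beta_k=0$ in its first step and $\beta_k=1$ afterwards.
\State End the epoch after a step with $\|K_{k+1}-K_k\|_F>\vartheta$, or after $T_0$ steps.
\State If no step of the epoch was longer than $\vartheta$, replace $\alpha$ by $\alpha/2$.
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $0<\epsilon\le1/2$. On every problem in $\mathcal P(\kappa,\chi)$, Algorithm \ref{alg} uses only stabilizing gains and stops at a gain with $f(K)-f^*\le\epsilon$ after at most $C\chi^3\kappa^{3/4}\log(1/\epsilon)$ iterations.
\end{theorem}

\begin{proof}
From $K\in\mathcal S_2$, a unit gradient step cannot leave $\mathcal S_2$, since $f$ decreases along it for as long as the Hessian bound applies. It lowers $f$ by at least $\frac12\|\nabla f(K)\|_F^2$. Hence $\|\nabla f\|_F\le\sqrt2$ on $\mathcal S_1$, and every ball of radius $1/18$ centred in $\mathcal S_1$ lies in $\mathcal S_2$.

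We show by induction that each epoch starts in $\mathcal S_\alpha$. Renumber its iterates as $K_0,\dots,K_{k+1}$ and put $g_i=\nabla f(\tilde K_i)$, so that $\Delta K_{i+1}=\Delta K_i-g_i$ with $\Delta K_0=0$. The points $\tilde K_0,\dots,\tilde K_k$ lie within $T_0\vartheta\le1/18$ of $K_0$. Define
\[
\mathcal E_i=f(\tilde K_i)-\tfrac14\|g_i\|_F^2+\tfrac12\|\Delta K_i\|_F^2-\tfrac12\langle g_i,\Delta K_i\rangle .
\]
For $i<k$, the vector $\tilde K_{i+1}-\tilde K_i=\Delta K_{i+1}-g_i$ has norm at most $3\vartheta$. The trapezoidal rule on this segment gives
\[
\mathcal E_{i+1}-\mathcal E_i\le-\tfrac14\|g_i+g_{i+1}\|_F^2+\tfrac1{12}\chi(3\vartheta)^3 .
\]
The cubic terms sum to at most $\vartheta^2/8$. Moreover, $\mathcal E_0\le f(K_0)$ and
\[
\mathcal E_k=f(\tilde K_k)-\tfrac12\|g_k\|_F^2+\tfrac14\|\Delta K_{k+1}\|_F^2+\tfrac14\|\Delta K_k\|_F^2 .
\]
Therefore
\begin{equation}\label{eq:epoch}
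f(K_{k+1})\le f(K_0)+\tfrac18\vartheta^2-\tfrac14\|\Delta K_{k+1}\|_F^2 ,
\end{equation}
and an epoch with a long step lowers $f$ by at least $\vartheta^2/8$.

Suppose that an epoch has no long step and that $f(K_0)-f^*\ge\alpha/4$. By \eqref{eq:chi} there is $V$ with $\|V\|_*=1$ and $\langle g_0,V\rangle\ge\frac12\sqrt{\alpha/\chi}$. By \eqref{eq:chi} and \eqref{eq:norms}, $\langle g_i,V\rangle\ge\langle g_0,V\rangle-\chi T_0\vartheta\ge\frac49\sqrt{\alpha/\chi}$ for all $i$, and $\|V\|_F\le\sqrt\kappa\le T_0^2$. Thus
\[
\|\Delta K_{T_0}\|_F=\Big\|\sum_{i<T_0}g_i\Big\|_F\ge\frac{4\sqrt{\alpha/\chi}}{9T_0}>\vartheta,
\]
a contradiction. So an epoch without a long step starts in $\mathcal S_{\alpha/4}$, and by \eqref{eq:epoch} it ends in $\mathcal S_{\alpha/2}$. This completes the induction. Each value of $\alpha$ is used for at most $1+8\alpha/\vartheta^2\le C\chi^3T_0^2$ epochs of at most $T_0$ steps.
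\end{proof}

\section{The Limit of Acceleration for the SLQR Problem}

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C,\kappa_0>0$ with the following property. For all $\kappa\ge\kappa_0$ and $h\in[\kappa^{-c},1]$, there is a problem in $\mathcal P(\kappa,(\log\kappa)^C)$, with one input and at most $\sqrt\kappa$ states, such that for every sequence $(\beta_k)$ in $[0,1]$ the iterates of \eqref{eq:NAG} satisfy
\[
f(K_k)-f^*\ge\tfrac12\qquad\text{for all }k\le\Big(\frac h{\log\kappa}\Big)^C\kappa^{3/4}.
\]
\end{theorem}

The hard problem is a long row of resonant subsystems, and its gain has three groups of coordinates. In the fast coordinates $l$, the cost has a valley formed by the translates of a pulse. The slow coordinates $b$ could dissolve the pulse, but a small slope moves it away before they respond. The coordinates $q$ are oscillators that limit its speed. Section \ref{sec:structure} builds the problem, Section \ref{sec:reduced} studies the motion along the valley, and Section \ref{sec:full} shows that the iterates stay in it.

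\subsection{Structure of the Hard Problem}\label{sec:structure}

For real numbers $\nu_1,\dots,\nu_r$ and $z=(z^0,\dots,z^r)\in\mathbb C^{1+r}$ with $\Re z^0>-1$, let
\begin{equation}\label{eq:psi}
\psi(z)=\frac{|z^0|^2}{1+\Re z^0}+\sum_{i=1}^r\frac{(1+\nu_i^2)|z^i|^2}{|1+z^0-\ii\nu_i|^2}.
\end{equation}
Note that $\psi(z)=|z|^2+\mathcal O(|z|^3)$ near $0$. Let $\G$ be convolution on $\mathbb R$ with $2\pi^{-1/2}e^{-2x^2}$. The next two lemmas are proved in the Appendix.

\begin{lemma}\label{lem:realize}
Let $F=\sum_jw_j\psi(z_j)+\sum_mw'_m(z'_m)^2$ be a finite sum with positive weights and real $z'_m$. Let $V\in\mathbb R^{1\times n}$ be any system of real linear coordinates for $(z,z')$. Then there is a sequence of single-input SLQR problems with $n$ states such that $f(K^*+V)-f^*\to F(V)$, with all derivatives, uniformly on compact subsets of the domain of $F$.
\end{lemma}

\begin{lemma}\label{lem:pulse}
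There are $\nu_1,\dots,\nu_r$, an injective linear map $\iota:\mathbb R^2\to\{z:\Re z^0=0\}$, and a function $\ell:\mathbb R\to\mathbb R$ with the following properties.
\begin{enumerate}
\item In a strip around $\mathbb R$, $\ell$ is holomorphic and $\mathcal O(e^{-|\Re x|})$. Also, $\int\ell(x)e^{\ii x}{\rm d}x\ne0$.
\item $\ell$ is a critical point of $l\mapsto\int\psi(\iota(l,\G l))\,{\rm d}x$. The Hessian $\mathcal H$ there, as an operator on $L^2(\mathbb R)$, satisfies $\mathcal H\ell'=0$ and $\mathcal H+\ell'\otimes\ell'\succeq cI$.
\end{enumerate}
\end{lemma}

Fix these objects, and put $\mathfrak m=\int(\ell')^2$ and $\mathfrak e=\int\psi(\iota(\ell,\G\ell))>0$. Let $d\in\mathbb N$ and $\Omega$ be the constants of Lemma \ref{lem:reduced} below, which depend only on $\ell$. Set
\begin{gather*}
N=\lceil\log^2\kappa\rceil,\quad\chi=N^{C_0},\quad\lambda=\frac h{\chi^2},\quad\eta=\frac{h\chi^2}\kappa,\quad\Gamma=\lambda^{-C_1},\quad s=\Gamma\sqrt\eta,\\
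\omega=\Omega\sqrt s,\quad D=\frac1{\Gamma^2s},\quad T=\Big\lfloor\frac D{2\omega}\Big\rfloor,\quad\varrho=\frac{4\mathfrak ms}{\lambda\mathfrak e},\quad\gamma=\frac{\mathfrak md^2s}{2\lambda}.
\end{gather*}
We first choose $C_0$ large and then $C_1$ large. We then take the constant $c$ of Theorem \ref{thm:lower} small and $\kappa_0$ large, so that $\Gamma\le\kappa^{1/100}$. It follows that $\kappa^{-1/2}\le s\le\kappa^{-2/5}$, $D\ge\kappa^{1/3}$, $\eta\le\omega^2\le\lambda$ and $\gamma N\le1$, and that $\varrho D\to0$ as $\kappa\to\infty$. We write $X\lesssim X'$ if $X\le\lambda^{-C}X'$ with $C$ independent of $C_1$. Thus $\Gamma$ dominates every factor hidden in $\lesssim$, and $N\lesssim1$.

The sites are the points $j\in N^{-1}\mathbb Z\cap[-3D,3D]$. They carry the weights $\rho_j=1-\varrho j$. The inner product $\langle\cdot,\cdot\rangle$ is $N^{-1}$ times the Euclidean one. Let $l$ range over real functions of the site that vanish outside $[-2D,2D]$. Let $\G_N$ be the Riemann sum for $\G$ on the sites, and put
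\[
(\J l)_j=\iota\big(l_j,(\G_Nl)_j\big),\qquad\Pi=I-\J(\J^*\rho\J)^{-1}\J^*\rho .
\]
Let $b$ range over the image of $\Pi$, which is $\{b:\J^*\rho b=0\}$. Let $q\in\mathbb R^{\mathcal M}$, where $\mathcal M=d\mathbb Z\cap[-2D,2D]$. Define
\begin{equation}\label{eq:F}
F(l,b,q)=\frac1N\sum_j\rho_j\psi(z_j)+\gamma\sum_{m\in\mathcal M}(l_m-q_m)^2,\qquad z=\J l+b .
\end{equation}
This function has the form required in Lemma \ref{lem:realize}.

Let $\ell^\theta_j=\ell(j-\theta)$ for $|j|\le2D$, and $\tau^\theta=\partial_\theta\ell^\theta$. The initial point is $l=\ell^0$, $b=0$, $q_m=\ell(m)$. Its value is $F_0=(1+o(1))\mathfrak e$ as $\kappa\to\infty$. Choose coordinates $V$ in which
\begin{equation}\label{eq:metric}
\|V\|_F^2=\frac h{F_0}\Big(\frac{\langle l,l\rangle}\lambda+\frac{\langle b,\rho b\rangle}\eta+\frac{2\gamma}{\omega^2}\sum_mq_m^2\Big).
\end{equation}
Put $\mathcal N(z)=\nabla\psi(z)-2z$, applied at each site. Then the method \eqref{eq:NAG} for $F/F_0$ reads
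\begin{align}
\D l&=-\lambda\J^*\rho\nabla\psi(\tilde z)-\mathfrak mNd^2s\,\mathbf 1_{\mathcal M}(\tilde l-\tilde q),\label{eq:l}\\
\D b&=-2\eta\tilde b-\eta\Pi\mathcal N(\tilde z),\label{eq:b}\\
\D q_m&=\omega^2(\tilde l_m-\tilde q_m).\label{eq:q}
\end{align}

\begin{lemma}\label{lem:class}
Apply Lemma \ref{lem:realize} to $F/F_0$, and rescale $\Sigma$ by factors tending to $1$ so that the initial gap is exactly $1$. All but finitely many of the resulting problems belong to $\mathcal P(\kappa,\chi)$.
\end{lemma}

\begin{proof}
On $\{F\le3F_0\}$, each block satisfies $\psi(z)\le CN$, hence $1+\Re z^0\ge c/N$ and $|z|\le CN^{3/2}$. So this set is compact. On it, the derivatives of $\psi$ of order at most three are bounded by $N^C$, and $\psi(z)\le N^C|z|^2$.

Differentiating \eqref{eq:psi} in $z^i$ gives $|z^i|\le N^C|\nabla\psi|$ for $i\ge1$. The first term of \eqref{eq:psi} is convex and vanishes at $0$, so its gradient has norm at least $|z^0|/(1+\Re z^0)$. The other terms contribute at most $N^C\sum_{i\ge1}|z^i|$ to the gradient. Hence $|z|\le N^C|\nabla\psi|$ and $\psi\le N^C|\nabla\psi|^2$. Summing over the blocks shows that $F/F_0$ satisfies \eqref{eq:chi} on $\{F\le3F_0\}$ with $\chi/2$ in place of $\chi$, if $C_0$ is large.

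The sets $\mathcal S_2$ of the approximating problems are connected by Lemma \ref{lem:FP}, so they eventually lie in $K^*+\{F<3F_0\}$. Then \eqref{eq:chi} passes to these problems: near $K^*$ by $C^3$ convergence, and elsewhere by uniform convergence of the derivatives. The Hessian of $F$ at $0$ is within constant factors of $\langle l,l\rangle+\langle b,b\rangle+\gamma\sum_m q_m^2$. By \eqref{eq:metric}, the eigenvalues of $\nabla^2f(K^*)$ therefore lie in $[c\chi^2/\kappa,C/\chi^2]$. Together with \eqref{eq:chi}, this gives \eqref{eq:kappa}.
\end{proof}

Let $g^\theta$ and $H^\theta$ be the gradient and the Hessian, at $\ell^\theta$, of $U(l)=N^{-1}\sum_j\rho_j\psi((\J l)_j)$.

\begin{lemma}\label{lem:valley}
The following assertions hold uniformly for $|\theta|\le D$.
\begin{enumerate}
\item $|g^\theta_j|+|(H^\theta\tau^\theta)_j|\le C\varrho\,e^{-|j-\theta|/2}$.
\item Up to errors $\mathcal O(\kappa^{-5})$, we have $\langle g^\theta,\tau^\theta\rangle=-\varrho\mathfrak e$, $\langle\tau^\theta,\tau^\theta\rangle=\mathfrak m$ and $\langle\tau^\theta,\partial_\theta\tau^\theta\rangle=0$.
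\item $cI\preceq H^\theta+\tau^\theta\otimes\tau^\theta\preceq CI$.
\item There is an absolute $a\in(0,1/4]$ such that the $(j,j')$ entries of $\J$, $H^\theta$ and $\Pi$ are $\mathcal O(e^{-2a|j-j'|})$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a function that is holomorphic and exponentially decaying in a strip, the Riemann sum of mesh $1/N$ differs from the integral by $\mathcal O(e^{-cN})$ \cite{TW}. Truncation adds $\mathcal O(e^{-cD})$. Both errors are $\mathcal O(\kappa^{-20})$.

If the weights were constant, $g^\theta$ and $H^\theta\tau^\theta$ would therefore be, up to this error, samples of the Euler--Lagrange expression for $\ell$ and of its derivative, which vanish. Their entries are also $\mathcal O(e^{-|j-\theta|})$, hence $\mathcal O(\kappa^{-10}e^{-|j-\theta|/2})$. The true weights differ from a constant by $\varrho(j-\theta)$, which gives assertion 1. Replacing sums by integrals also gives assertion 2, since the integral corresponding to $U(\ell^\theta)$ is affine in $\theta$ with slope $-\varrho\mathfrak e$.

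Identify $l$ with a step function. The quadratic form in assertion 3 then differs from that of a translate of $\mathcal H+\ell'\otimes\ell'$ by $\mathcal O(N^{-1}+\varrho D+e^{-cD})$ in norm, so Lemma \ref{lem:pulse} applies.

Conjugation by ${\rm diag}(e^{\alpha j})$ with $|\alpha|\le1/2$ changes each of $\J$, $H^\theta$ and $\tau^\theta\otimes\tau^\theta$ by $\mathcal O(|\alpha|)$ in norm. Since $\iota$ is injective, $\J^*\rho\J\succeq cI$. So the conjugates of its inverse are bounded for small $|\alpha|$, and assertion 4 follows.
\end{proof}

\subsection{Motion along the Valley}\label{sec:reduced}

We need two facts that hold for every momentum sequence. First, if $\D x_k=-\varpi\tilde x_k+r_k$ with $0\le\varpi\le1$, then
\begin{equation}\label{eq:energy}
|\Delta x_{k+1}|^2+\varpi|x_{k+1}|^2\le|\Delta x_k|^2+\varpi|x_k|^2+2|r_k||\Delta x_{k+1}| .
\end{equation}
Indeed, the left side equals $\varpi|x_k|^2+(1-\varpi)(\beta_k^2|\Delta x_k|^2-|\D x_k|^2)+2r_k\cdot\Delta x_{k+1}$. Second, define the comparison speed
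\[
p_0=0,\qquad p_{k+1}=\min\{\beta_kp_k+s,\sqrt s\}.
\]
By induction,
\begin{equation}\label{eq:clock}
|\D x_i|\le Ms\ \text{ and }\ |\Delta x_{i+1}|\le M\sqrt s\ \text{ for all }i<k\quad\Longrightarrow\quad|\Delta x_k|\le Mp_k .
\end{equation}

The next lemma says that no momentum sequence can stall the pulse or make it fast. Write $\varphi_m(\theta)=\ell(m-\theta)$.

\begin{lemma}\label{lem:reduced}
There are constants $d\in\mathbb N$, $\Omega$, $C$ and $s_0>0$, depending only on $\ell$, with the following property. Let $s\le s_0$, $\omega=\Omega\sqrt s$ and $\omega T\ge d^2$. Let $\mathcal M\subset d\mathbb Z$ be finite and contain $d\mathbb Z\cap[-2\omega T,2\omega T]$. Put $y_{im}=\varphi_m(\theta_i)-q_{im}$. Suppose that $\theta_0=0$, $y_{0m}=0$, and that for $0\le i<k\le T$
\begin{equation}\label{eq:reduced}
\D\theta_i=\sigma_i-d^2s\sum_m\varphi'_m(\theta_i)\tilde y_{im},\qquad\D q_{im}=\omega^2(\tilde y_{im}+\zeta_{im}),
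\end{equation}
where $3s\le\sigma_i\le5s$ and $\omega T|\zeta_{im}|\le\varsigma_m\le1/d$. Put $\varepsilon=d^2/\Omega^2$ and $\hat\theta_i=\theta_i+\varepsilon\sum_m\varphi'_m(\theta_i)q_{im}$. Then, for $i\le k$,
\[
|\Delta\theta_i|\le\omega,\qquad|\hat\theta_i-\theta_i|\le1,\qquad\Delta\hat\theta_i\ge\tfrac12p_i,\qquad|y_{im}|\le C\big(\min\{1,e^{(\theta_i-m)/2}\}+\varsigma_m\big).
\]
\end{lemma}

\begin{proof}
We choose $d$ large, then $\Omega$ large, then $s_0$ small. Constants $C$ do not depend on these choices. For the induction, suppose that \eqref{eq:reduced} holds for $i\le k$ and that
\begin{equation}\label{eq:IH}
|\Delta\theta_i|\le\omega,\qquad(\Delta y_{im})^2+\omega^2y_{im}^2\le d^2\omega^2\qquad(i\le k).
\end{equation}
We prove \eqref{eq:IH} and the other assertions up to time $k+1$. For $i\le k$ we have $|\D\theta_i|\le Cd^3s$ and $|\D q_{im}|\le Cd\omega^2$. For $i\le k+1$ we have $|\Delta\theta_i|\le2\omega$, $|q_{im}|\le Cd$ and $|\Delta q_{im}|\le Cd\omega$. By \eqref{eq:clock}, also $|\Delta q_{im}|\le Cd\Omega^2p_i$.

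\emph{Step 1: the pulse advances.} Consider the total momentum $P_i=\Delta\theta_i+\varepsilon\sum_m\varphi'_m(\theta_{i-1})\Delta q_{im}$. It satisfies
\begin{equation}\label{eq:P}
|P_i-\Delta\theta_i|\le Cd^3\min\{\sqrt s/\Omega,\ p_i\}.
\end{equation}
Since $\varepsilon\omega^2=d^2s$, the coupling forces cancel in its recursion:
\[
P_{i+1}=\beta_i\Big[P_i+\varepsilon\sum_m\big(\varphi'_m(\theta_i)-\varphi'_m(\theta_{i-1})\big)\Delta q_{im}\Big]+\sigma_i+d^2s\sum_m\varphi'_m(\theta_i)\zeta_{im}.
\]
The last term is at most $s$ in modulus, because $|\zeta_{im}|\le d^{-3}$. If $P_i\ge p_i$, then $|\Delta\theta_i|\le Cd^3P_i$ by \eqref{eq:P}, and the bracket is at least $P_i(1-Cd^6\sqrt s/\Omega)\ge p_i-s$. Hence $P_{i+1}\ge\beta_ip_i+s\ge p_{i+1}$. As $P_0=p_0=0$, we obtain $P_i\ge p_i$ for all $i\le k+1$.

It follows that $\Delta\hat\theta_i=P_i+\mathcal O(\varepsilon d|\Delta\theta_i|)\ge P_i/2$. Also $|\hat\theta_i-\theta_i|\le C\varepsilon d\le1$, and \eqref{eq:P} gives $(\Delta\theta_i)^2\le C\omega P_i$.

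\emph{Step 2: the oscillators stay bounded.} Fix $m$, and put $E_i=e^{-|m-\theta_i|/2}$ and $\bar E=\min\{1,e^{(\theta_k-m)/2}\}+\varsigma_m$. By Step 1,
\begin{equation}\label{eq:sum}
E_i\le C\bar E\quad(i\le k),\qquad\sum_{i\le k}E_i(P_i+P_{i+1})\le C\bar E .
\end{equation}
A Taylor expansion of $\varphi_m$ and \eqref{eq:reduced} give $\D y_{im}=-\varpi_i\tilde y_{im}+r_i$, where
\[
\varpi_i=\omega^2\big(1+\varepsilon\varphi'_m(\theta_i)^2\big),\qquad|r_i|\le C(s+\omega P_i)E_i+\omega\varsigma_m/T .
\]
Here the other oscillators contribute at most $Cd^3se^{-d/2}E_i\le sE_i$, since they are at distance at least $d$ from $m$. The total variation of $\varpi_i/\omega^2$ is at most $C\varepsilon d^3\le1$. So the changes of $\varpi_i$ cost only a constant factor when \eqref{eq:energy} is iterated.

Let $\omega^2Y^2$ be the maximum of $(\Delta y_{im})^2+\omega^2y_{im}^2$ over $i\le k+1$. Then $|\Delta y_{im}|\le\omega Y$, and \eqref{eq:clock} gives $|\Delta y_{im}|\le C\Omega^2(Y+\bar E)p_i$. Use the second bound against the term $sE_i$ of $r_i$, and the first against the other terms. Then \eqref{eq:energy} and \eqref{eq:sum} yield
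\[
\omega^2Y^2\le C\sum_{i\le k}|r_i||\Delta y_{i+1,m}|\le C\omega^2(Y+\bar E)\bar E .
\]
Hence $Y\le C\bar E\le d$. This proves the bound on $y$ and the second half of \eqref{eq:IH}.

\emph{Step 3: the speed stays below $\omega$.} By Step 1, $\Delta\theta_{k+1}>-\omega$. Suppose that $\Delta\theta_{k+1}>\omega$, and consider the window formed by the last $\lceil d^2/\omega\rceil$ steps. Below, $o(1)$ refers to $\Omega\to\infty$ and $\omega\to0$ with $d$ fixed.

Over the window, $\sum|\D\theta_i|\le Cd^5\omega/\Omega^2$. So $\Delta\theta_{k+1}=\beta_k\cdots\beta_i\Delta\theta_i+o(1)\omega$ for each $i\ge0$ in it. By \eqref{eq:IH}, the window does not reach time $0$, and in it
\[
\Delta\theta_i=(1+o(1))\omega,\qquad\sum_i(1-\beta_i)=o(1).
\]
Thus $\theta$ crosses an interval of length $(1+o(1))d^2$ at nearly constant speed and with nearly no friction.

At least $d-4$ points $m\in\mathcal M$ lie in this interval at distance at least $d$ from its ends. For such $m$, Step 2 shows that $q_m$ and $\Delta q_m/\omega$ are $\mathcal O(1/d)$ at the start of the window. By linearity and \eqref{eq:energy}, these initial values and the forcing $\zeta$ change $q_m$ by $\mathcal O(1/d)$. Apart from them, the second equation of \eqref{eq:reduced} is a consistent difference scheme with step $\omega$, on a bounded interval, for $q''(\theta)+q(\theta)=\varphi_m(\theta)$ started at rest. Hence, with $q$ the solution that vanishes at $-\infty$,
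\[
\omega\sum_i\varphi'_m(\theta_i)\tilde y_{im}=\int\varphi'_m(\varphi_m-q)\,{\rm d}\theta+\mathcal O(1/d)+o(1).
\]
The integral equals $\int\varphi_mq'=\frac12(q^2+q'^2)(+\infty)=\frac12|\int\ell(x)e^{\ii x}{\rm d}x|^2$, which is positive by Lemma \ref{lem:pulse}. All the remaining $m$ together contribute $\mathcal O(1)$, since $|y_{im}|\le C$.

The speed is positive in the window, so its total increase there is at most
\[
\sum_i\D\theta_i\le\frac{d^2s}\omega(C-cd)<0 .
\]
This contradicts \eqref{eq:IH} at the start of the window.
\end{proof}

\subsection{Discrete-time Analysis}\label{sec:full}

Let $(l_k,b_k,q_k)$ follow \eqref{eq:l}--\eqref{eq:q}. Define the position of the pulse and the deviation from it by
\begin{equation}\label{eq:theta}
\theta_0=0,\qquad\D\theta_k=\mathfrak m^{-1}\big\langle l_{k+1}-\ell^{\tilde\theta_k},\tau^{\tilde\theta_k}\big\rangle,\qquad\xi_k=l_k-\ell^{\theta_k}.
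\end{equation}

\begin{lemma}\label{lem:stay}
For every momentum sequence, every $k\le T$ and every site $j$,
\[
|\theta_k|\le D/2,\qquad|\xi_{kj}|\le\Gamma s,\qquad|b_{kj}|\le\sqrt s,\qquad\max_m|q_{km}|\le C .
\]
\end{lemma}

\begin{proof}
Define $y$ and $\hat\theta$ as in Lemma \ref{lem:reduced}, and put $W_{ij}=e^{\lambda(\hat\theta_i-j)}$. Equation \eqref{eq:q} is the second equation of \eqref{eq:reduced} with $\zeta=\tilde\xi$. Our induction hypothesis is that the first equation of \eqref{eq:reduced} holds for $i<k$, and that for $i\le k$
\begin{gather}
|\xi_{ij}|\le\Gamma s\min\{1,W_{ij}\},\qquad|\langle\xi_i,\tau^{\theta_i}\rangle|\le s^{3/2},\label{eq:A}\\
|\Delta b_{ij}|\le\Gamma^{-1}s\,p_iW_{ij},\qquad|b_{ij}|\le\sqrt s .\label{eq:B}
\end{gather}
Since $\omega T\le D/2$, Lemma \ref{lem:reduced} applies with $\varsigma_m=2\Gamma^{-1}\max_{i\le k}\min\{1,W_{im}\}$. It gives $|\Delta\theta_i|\le\omega$, hence the asserted bounds on $\theta_k$ and $q_k$, and it gives $W_{ij}\ge e^{\lambda p_i/2}W_{i-1,j}$.

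Let $k<T$, and write $W_j=W_{kj}$ and $E_j=e^{-a|j-\theta_k|}$. Lemma \ref{lem:reduced} and summation of \eqref{eq:B} show that
\begin{equation}\label{eq:small}
E_j\le C\min\{1,W_j\},\qquad|\tilde y_{km}|\le C\min\{1,W_m\},\qquad|\tilde b_{kj}|\lesssim\min\{\sqrt s,\ \Gamma^{-1}sW_j\}.
\end{equation}
By Lemma \ref{lem:valley}(4), the operators $\J$, $\J^*$, $H^\theta$ and $\Pi$ preserve, up to a factor $\lesssim1$, any entrywise bound whose logarithm is $a$-Lipschitz in $j$. We use this freely.

\emph{Step 1: expansion.} Write $\tau,g,H$ for the values at $\tilde\theta_k$. Then $v:=\tilde l_k-\ell^{\tilde\theta_k}=\tilde\xi_k+v^\circ$, where
\[
v^\circ_j=-\tfrac12\beta_k(1+\beta_k)(\Delta\theta_k)^2\,\partial_\theta\tau_j+\mathcal O(\omega^3E_j).
\]
In particular, $|v^\circ_j|\le CsE_j$. Expand $\nabla\psi$ in \eqref{eq:l} about $z^\circ=\J\ell^{\tilde\theta_k}$. Since $\J^*\rho\tilde b_k=0$,
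\begin{equation}\label{eq:expand}
l_{k+1}-\ell^{\tilde\theta_k}=(I-\lambda H)v-\lambda g-\mathfrak mNd^2s\,\mathbf 1_{\mathcal M}(\tilde y_k+\tilde\xi_k)+\mathcal R,
\end{equation}
where $\mathcal R$ is $-\lambda\J^*\rho$ applied to a vector with entries $(\nabla^2\psi(z^\circ_j)-2I)\tilde b_{kj}+\mathcal O(|(\J v)_j|^2+|\tilde b_{kj}|^2)$. We have $\nabla^2\psi(z^\circ_j)-2I=\mathcal O(e^{-|j-\theta_k|})$. So \eqref{eq:A} and \eqref{eq:small} give
\[
|\mathcal R_j|\lesssim\Gamma^{-1}sE_j+s\min\{1,\sqrt s\,W_j\}.
\]

\emph{Step 2: the direction of the valley.} Take the inner product of \eqref{eq:expand} with $\tau$. The vectors $\tau^{\theta_k}$ and $\tau^{\theta_{k-1}}$ differ from $\tau$ by $\mathcal O(\omega E_j)$. By \eqref{eq:A} and Lemma \ref{lem:valley},
\[
|\langle\tau,\tilde\xi_k\rangle|+|\langle\tau,v^\circ\rangle|+|\langle H\tau,v\rangle|\lesssim\Gamma s^{3/2},\qquad-\lambda\langle g,\tau\rangle=4\mathfrak ms+\mathcal O(\kappa^{-5}),\qquad|\langle\tau,\mathcal R\rangle|\lesssim\Gamma^{-1}s .
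\]
The oscillator term is $-\mathfrak md^2s\sum_m\varphi'_m(\theta_k)\tilde y_{km}+\mathcal O(s^{3/2})$. By \eqref{eq:theta}, the first equation of \eqref{eq:reduced} therefore holds at time $k$, with $|\sigma_k-4s|\lesssim\Gamma^{-1}s$ and hence $3s\le\sigma_k\le5s$. So $|\D\theta_k|\le Cs$, and the conclusions of Lemma \ref{lem:reduced} extend to time $k+1$.

\emph{Step 3: the transverse directions.} Put $G_k=I-\lambda(H+\tau\otimes\tau)$. Subtract $\ell^{\theta_{k+1}}-\ell^{\tilde\theta_k}=\mathcal O(sE_j)$ from \eqref{eq:expand}. The bounds above give
\begin{equation}\label{eq:xi}
\xi_{k+1}=G_k\tilde\xi_k+r_k,\qquad|r_{kj}|\lesssim s\min\{1,W_j\},
\end{equation}
and the same holds at all earlier times.

For the scalar recursion $x_{k+1}=\mathsf g\tilde x_k$ with $0\le\mathsf g\le1$, a direct computation gives
\[
\mathsf g(\Delta x_{k+1})^2+(1-\mathsf g)x_{k+1}^2=\mathsf g\big[\mathsf g\beta_k^2(\Delta x_k)^2+(1-\mathsf g)x_k^2\big].
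\]
By Lemma \ref{lem:valley}(3), $\frac12I\preceq G_k\preceq(1-c\lambda)I$. So the homogeneous part of \eqref{eq:xi} contracts the form $\langle\Delta\xi,G_k\Delta\xi\rangle+\langle\xi,(I-G_k)\xi\rangle$ by the factor $1-c\lambda$, whatever $\beta_k$ is. Passing from $G_{k-1}$ to $G_k$ multiplies this form by at most $1+C\omega$. Conjugation by ${\rm diag}(e^{\pm2\lambda j})$ perturbs $G_k$ by $\mathcal O(\lambda^2)$, which perturbs the contraction factor by $\mathcal O(\lambda^{3/2})$. Both effects are $o(\lambda)$.

Hence the response at time $k+1$ and site $j$ to a unit input at time $i$ and site $j'$ is $\lesssim(1-c\lambda)^{k-i}e^{-2\lambda|j-j'|}$. Summing over $i$ and $j'$ gives $|\xi_{k+1,j}|\lesssim s\min\{1,W_j\}$, which proves the first half of \eqref{eq:A}. By \eqref{eq:theta} and Lemma \ref{lem:valley}(2), $\langle\xi_{k+1},\tau\rangle=\mathcal O(s^2)$. Replacing $\tau$ by $\tau^{\theta_{k+1}}$ costs $\mathcal O(\Gamma s^2)$, which proves the second half.

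\emph{Step 4: the slow coordinates.} We have $|\tilde z_{kj}|\lesssim\min\{W_j,E_j+\sqrt s\}$, and $\mathcal N$ vanishes to second order at $0$. Therefore
\begin{equation}\label{eq:N}
|(\Pi\mathcal N(\tilde z_k))_j|\lesssim\min\{W_j,\ E_j+s\}.
\end{equation}
By \eqref{eq:b}, $|\D b_{kj}|\lesssim\eta W_j=\Gamma^{-2}s^2W_j$. Consequently,
\[
|\Delta b_{k+1,j}|\le\Gamma^{-1}sW_j\big(\beta_kp_k+\tfrac12\lambda s\big)\le\Gamma^{-1}sW_j\,p_{k+1}e^{\lambda p_{k+1}/2}\le\Gamma^{-1}s\,p_{k+1}W_{k+1,j}.
\]
The middle inequality holds in both cases of the definition of $p_{k+1}$. This is the first half of \eqref{eq:B}.

Let $\mathcal E$ be the maximum of $|\Delta b_{ij}|^2+2\eta|b_{ij}|^2$ over $i\le k+1$. By \eqref{eq:energy} and \eqref{eq:N},
\[
\mathcal E\lesssim\eta\Gamma^{-1}s\sum_{i\le k}p_{i+1}e^{-a|j-\theta_i|/2}+\eta sT\sqrt{\mathcal E}.
\]
The sum is $\mathcal O(1)$, because $\Delta\hat\theta_i\ge p_i/2$. Hence $|b_{k+1,j}|^2\lesssim\Gamma^{-1}s+\eta s^2T^2\le2\Gamma^{-1}s$. This proves the second half of \eqref{eq:B} and completes the induction.
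\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
All terms of \eqref{eq:F} are nonnegative. Keeping only the sites with $|j-\theta_k|\le N$, we find from Lemma \ref{lem:stay} that
\[
F(l_k,b_k,q_k)\ge(1-o(1))\mathfrak e\ge\tfrac34F_0\qquad(k\le T).
\]
By the same lemma, all iterates and extrapolated points lie in one compact subset of the domain of $F$, which does not depend on $(\beta_k)$. The first $T$ iterates on the problems of Lemma \ref{lem:class}, shifted by $K^*$, therefore converge to those on $F/F_0$, uniformly in $(\beta_k)$. So one problem in $\mathcal P(\kappa,\chi)$ has $f(K_k)-f^*\ge\frac12$ for all $k\le T$ and all momentum sequences. It has at most $CND\le\sqrt\kappa$ states. Finally,
\[
T\ge c\,\Gamma^{-2}s^{-3/2}=c\,\Gamma^{-7/2}\eta^{-3/4}\ge(h/\log\kappa)^C\kappa^{3/4}.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor}
There is $c'>0$ such that, for all large $\kappa$ and every $h\in(0,1]$, some problem in $\mathcal P(\kappa,(\log\kappa)^C)$ has $f(K_k)-f^*\ge\frac12$ for all $k\le\kappa^{1/2+c'}$ and all momentum sequences in $[0,1]$.
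\end{corollary}

\begin{proof}
Fix a small $c''>0$. For $h\ge\kappa^{-c''}$, use Theorem \ref{thm:lower}. Otherwise take a stable scalar plant with $B=0$ and $f-f^*=K^2/(2\kappa)$. As long as $|\tilde K_i|\le2|K_0|$, we have $|K_k-K_0|\le hk(k+1)|K_0|/\kappa$. So the gap exceeds $\frac12$ for $k\le\frac14\sqrt{\kappa/h}$.
\end{proof}

\begin{remark}
By \eqref{eq:norms}, the condition number of $\nabla^2f(K^*)$ is at most $\kappa$, so the lower bound also holds in terms of this local quantity. One may add to $F/F_0$ a decoupled coordinate of curvature $3/4$, started at its optimum. The smallest valid $L$ then lies in $[1/2,1]$, so $h=1$ is the usual step size up to a factor of two. For this step size, an estimate $f(K_k)-f^*\le M\exp(-ck/\sqrt\kappa)$ on the hard problem requires $M\ge\exp(\kappa^{1/4-o(1)})$.
\end{remark}

\section{Conclusion}

On SLQR problems of polylogarithmic distortion, Nesterov's method with step size $1/L$ and the best momentum sequence in $[0,1]$ has worst-case exponent $3/4$ in the condition number. The lower bound concerns this method and is not an oracle bound for all first-order algorithms. It does not cover varying step sizes or preconditioning. It also does not cover the Heavy-ball scheme of \cite{FN}, because Step 3 of Lemma \ref{lem:stay} uses the damping that comes from evaluating the gradient at the extrapolated point. We have not determined whether the factor $\chi^3$ in Theorem \ref{thm:upper} can be removed.

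\section{Appendix}

\subsection{Proof of Lemma \ref{lem:realize}}

\begin{proof}
Number the blocks $j=1,2,\dots$. Take complex states $x_j^0,\dots,x_j^r$, real states $x'_m$ and one real input $u$, with
\[
\dot x_j^0=(\ii j\Xi-1)x_j^0+2u,\qquad\dot x_j^i=(\ii j\Xi-\ii\nu_i-\varsigma)x_j^i\quad(i\ge1),\qquad\dot x'_m=-x'_m ,
\]
where $\Xi,\varsigma>0$. Write this as a real system $\dot x=A_*x+Bu$. The matrix $A_*$ is Hurwitz. Let $\Sigma$ be diagonal, with equal entries for real and imaginary parts, and
\[
\mathbb E|x_j^0(0)|^2=4w_j,\qquad\mathbb E|x_j^i(0)|^2=4\varsigma w_j\quad(i\ge1),\qquad\mathbb Ex'_m(0)^2=2w'_m .
\]
Every state feedback is uniquely of the form $u=-\Re\sum_{j,i}z_j^ix_j^i-\sum_mz'_mx'_m$.

The closed-loop matrix is $\Xi A_0+A_1(z,z')$, with $A_0$ skew-symmetric. Let $\bar A_1$ be the average of $e^{tA_0}A_1e^{-tA_0}$ over $t$. It is block diagonal, and its $j$th block is
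\begin{equation}\label{eq:avg}
\dot x^0=-(1+z^0)x^0-\sum_{i\ge1}z^ix^i,\qquad\dot x^i=-(\ii\nu_i+\varsigma)x^i .
\end{equation}
So $\bar A_1$ is Hurwitz on the domain of $F$.

Split the symmetric matrices into the kernel and the range of the skew-adjoint map $Y\mapsto A_0Y-YA_0$. The kernel contains $\Sigma$, and the compression of the Lyapunov operator to it is the Lyapunov operator of $\bar A_1$. By a Schur complement, the solution $Y$ of the closed-loop Lyapunov equation is analytic in $(z,z',1/\Xi)$ near $1/\Xi=0$. At $1/\Xi=0$ it equals the positive definite solution for $\bar A_1$. In particular, the closed loop is stable for large $\Xi$, uniformly on compact sets.

As $\Xi\to\infty$, the quantity $\mathbb E\int u^2$ thus tends to $\sum_mw'_m(z'_m)^2$ plus, for each block, $\frac12\mathbb E\int|\sum_iz^ix^i|^2$ along \eqref{eq:avg}. The initial state $x^0(0)$ contributes $w_j|z^0|^2/(1+\Re z^0)$. The response of $\sum_iz^ix^i$ to $x^i(0)$ is
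\[
z^i\,\frac{1-\ii\nu_i-\varsigma}{1+z^0-\ii\nu_i-\varsigma}\,e^{-(\ii\nu_i+\varsigma)t}x^i(0)
\]
plus a multiple of $e^{-(1+z^0)t}x^i(0)$, and the latter changes the cost by $\mathcal O(\varsigma)$. As $\varsigma\to0$, the cost of the block therefore tends to $w_j\psi(z_j)$. In both limits the expressions are analytic in the small parameter, so all derivatives converge. A diagonal sequence gives $\mathbb E\int u^2\to F$. After a linear change of state coordinates, the feedback is $u=-Vx$.

It remains to turn this into an SLQR cost. Let $X\succ0$ solve $A_*^{\rm T}X+XA_*=-\epsilon I$, and put
\[
R=1,\qquad K^*=B^{\rm T}X,\qquad A=A_*+BK^*,\qquad Q=\epsilon I-K^{*\rm T}K^* .
\]
Then $Q\succ0$ for small $\epsilon>0$. For $K=K^*+V$ we have $A-BK=A_*-BV$ and
\[
Q+K^{\rm T}K+(A-BK)^{\rm T}X+X(A-BK)=V^{\rm T}V .
\]
Taking the trace against $Y_K$ gives $f(K)={\rm Tr}(X\Sigma)+VY_KV^{\rm T}$. The last term is the quantity $\mathbb E\int u^2$ computed above.
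\end{proof}

\subsection{Proof of Lemma \ref{lem:pulse}}

\begin{proof}
For $\delta,\alpha_1,\dots,\alpha_r>0$, let $\iota(l,t)=\big(\ii t/\delta,\ (\alpha_i(l-\delta\nu_it))_{i\le r}\big)$. Then
\[
\Psi(l,t):=\delta^3\psi(\iota(l,t))=\delta t^2+\sum_i\delta^5\alpha_i^2(1+\nu_i^2)\frac{(l-\delta\nu_it)^2}{\delta^2+(t-\delta\nu_i)^2}.
\]
Choose $\delta$ small, and then choose the $\nu_i$ and $\alpha_i$ so that the sum is a fine Riemann sum for the Poisson integral
\[
\frac1\pi\int_{-3}^3\frac{\delta\,(l-\nu t)^2}{\delta^2+(t-\nu)^2}\,{\rm d}\nu .
\]
Then $\Psi=a_0(t)l^2+a_1(t)lt+a_2(t)t^2$, where the $a_i$ are rational functions without real poles, and $(a_0,a_1,a_2)$ is as close as we wish to $(1,-2t,t^2)$ in $C^3[-2,2]$.

Consider first the limiting density $(l-t^2)^2$. The function $l_\circ=e^{-2x^2}$ has $t_\circ:=\G l_\circ=e^{-x^2}$, so $l_\circ=t_\circ^2$. It is therefore a minimizer, with Hessian $2\mathcal L^*\mathcal L$, where $\mathcal L=I-2t_\circ\G$. The compact self-adjoint operator $2t_\circ^{1/2}\G t_\circ^{1/2}$ maps $t_\circ^{3/2}p(x)$ to $2t_\circ^{3/2}\,\mathbb Ep(x/2+Z)$, where $Z$ is centred Gaussian with variance $1/8$. On polynomials $p$ this action is triangular, and these functions are dense in $L^2$. So the eigenvalues are $2,1,\frac12,\dots$, and all are simple. Hence $\mathcal L$ is Fredholm of index zero, and its kernel is spanned by the odd function $l_\circ'$.

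Let $\mathcal X$ be the space of even continuous functions with finite norm $\sup_xe^{|x|}|l(x)|$. The operators $\mathcal L$ and $\mathcal L^*$ are invertible on even $L^2$ functions, and $t_\circ\G$ and $\G t_\circ$ map these boundedly into $\mathcal X$. So $\mathcal L^*\mathcal L$ is invertible on $\mathcal X$. The left side of the Euler--Lagrange equation
\[
\Psi_l(l,\G l)+\G\big[\Psi_t(l,\G l)\big]=0
\]
is a $C^1$ function of $l\in\mathcal X$ near $l_\circ$ and of the coefficients in $C^3[-2,2]$. The implicit function theorem gives a solution $\ell$ as close to $l_\circ$ in $\mathcal X$ as we wish. In particular, $\int\ell(x)e^{\ii x}{\rm d}x\ne0$.

The operator $\G$ maps $\mathcal X$ into entire functions that are $\mathcal O(e^{-|\Re x|})$ for $|\Im x|\le1$. With $t=\G\ell$, the equation reads
\[
\ell=-\frac{a_1(t)t+\G[\Psi_t(\ell,t)]}{2a_0(t)},
\]
which proves assertion 1 in a thin strip. Differentiating the equation gives $\mathcal H\ell'=0$. Finally, $\delta^3\mathcal H$ is close in norm to $2\mathcal L^*\mathcal L$, whose spectrum consists of a simple eigenvalue $0$ and a part bounded below by a positive constant. So $\mathcal H$ is uniformly positive on the orthogonal complement of $\ell'$. This proves assertion 2.
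\end{proof}

\end{document}
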